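\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Linear Convergence to Local Minimizers\\ for Blind Polychromatic Ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
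In blind polychromatic ptychography an object and an illuminating window, both depending on the wavelength, are estimated from sums of diffraction patterns. Filbir and Melnyk proposed an alternating Amplitude Flow for this task and proved that it approaches criticality at a sublinear rate.

We strengthen both the rate and the description of the limit, for the same loss and the same iteration. First, if the line search is used in only finitely many iterations, almost every starting point leads to a limit with positive semidefinite Hessian. Second, assume a localized window, a connected scan and non-resonant wavelengths. For all data outside an algebraic hypersurface, such a limit is then a local minimizer and is approached at a linear rate, provided that none of its exit waves vanishes identically. This proviso is removed under an explicit brightness condition on the data, combined with large smoothness weights if there are several wavelengths. The noise need not be small, and the starting point need not be close to a solution.
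\end{abstract}

\section{Introduction}\label{sec:intro}

In ptychography a narrow beam is moved across a specimen, and at each position a detector records the intensity of the diffracted wave. Neighbouring positions overlap, and this redundancy is used to compute the object from data which carry no phase. The problem is called blind if the profile of the beam, the window, is unknown as well. If the beam consists of spectral lines $\lambda_1<\dots<\lambda_L$, each line has its own object $z_\ell$ and window $w_\ell$. The detector pixel $k$ at the scan position $m$ then sees only the sum
\[
y_{m,k}\approx\sum_{\ell=1}^L\frac1{\lambda_\ell^2}\,\Big|\sum_n z_{\ell,n+m}\,w_{\ell,n}\,\e^{-2\pi\im\frac{\lambda_1}{\lambda_\ell}\frac{k\cdot n}{d}}\Big|^2 ,
\]
see \cite{Batey,FM}. The vectors $(z_{\ell,n+m}w_{\ell,n})_n$ are known as exit waves.

Filbir and Melnyk \cite{FM} minimize a regularized amplitude loss $\J$ by alternating gradient steps in $z$ and $w$. Their main result \cite[Theorem 3.4]{FM} states that the gradient tends to zero and that the smallest squared norms of the partial gradients within $T$ iterations are $O(1/T)$. For one wavelength, Melnyk \cite{Melnyk} later obtained sublinear rates for joint and stochastic gradient descent. Convergence to critical points is also known for proximal block methods \cite{Hesse} and for ADMM \cite{Chang}. These results do not say whether the limit is a minimizer. A linear rate was proved by Chen and Fannjiang \cite{CF} for projection methods, with a known window, exact data and a starting point near the solution.

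In general optimization, fast convergence is often obtained from genericity. Drusvyatskiy, Ioffe and Lewis \cite{DIL} show that a semialgebraic function grows quadratically at its local minimizers after a generic linear function has been added. Hu and Ye \cite{HY} prove linear convergence for a class of nonlinear least squares problems with a generic target vector. Neither result applies to $\J$, because a change of the data does not perturb the penalty terms. In fact, its first order effect vanishes in all directions which the linearized measurements do not see, and in blind ptychography such directions always exist. For the role of symmetries in such questions see also \cite{JO}. Avoidance of strict saddle points is known for smooth iterations, including alternating ones \cite{Lee,LZT}, and for gradient descent with a stabilized line search \cite{MB}. The step sizes of \cite{FM}, however, are non-differentiable functions of the iterate.

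In this paper, we prove that the iterates $x^t=(z^t,w^t)$ of the algorithm of \cite{FM} satisfy
\[
\|x^t-x_*\|+\|\nabla\J(x^t)\|\le Cq^t,\qquad q<1,
\]
with a \emph{local minimizer} $x_*$, for almost all data and almost every starting point. We assume that the object is at least about $2L$ times as wide as the window, that the scan is connected, that the wavelengths avoid finitely many ratios, and that the line search is eventually switched off. The only possible exception is a limit in which a whole exit wave is zero. We remove this exception when the diffraction patterns are not too dark and, for $L\ge2$, the smoothness weights are large. The precise statement is Theorem \ref{thm:main}.

The main work is to show that the kernel of the Hessian at the limit consists only of phase symmetries. The limit is not generic in any obvious sense. It might have zero entries, or exit waves which coincide with their twin images, where Fourier phase retrieval is badly conditioned, cf.\ \cite{BEGM}. We treat these cases by combining Sard's theorem, in the spirit of \cite{DIL}, with the factorization of polynomials. The latter is a classical tool for uniqueness in phase retrieval \cite{Hayes}; for uniqueness in blind ptychography see \cite{FC}.

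Section \ref{sec:pre} collects tools on descent sequences, generic data and Laurent polynomials. In Section \ref{sec:pp} they are applied to ptychography, first to saddle points, then to the Hessian and finally to the rate. Section \ref{sec:ex} gives set-ups which satisfy the assumptions, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Critical points and descent sequences}

We regard $\C^n$ as a real vector space with inner product $\langle u,v\rangle=\re(u^*v)$. The letter $D$ denotes the real derivative and $\top$ the real adjoint. For a real analytic function $J:\C^n\to\R$, the Wirtinger gradient and the Hessian $H=H(x)$ are defined by
\[
DJ(x)[v]=2\langle\nabla J(x),v\rangle,\qquad D^2J(x)[u,v]=2\langle Hu,v\rangle .
\]
A critical point is \emph{second-order critical} if $H\succeq0$, and a \emph{strict saddle} otherwise. It is \emph{nondegenerate}, in the sense of Morse and Bott, if it lies on a smooth manifold $\mathcal N$ of critical points whose tangent space at this point is $\ker H$.

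The following proposition is standard, cf.\ \cite{AMA,AB,RB}.

\begin{proposition}\label{pro:descent}
Let $J$ be real analytic and let $(x^t)$ be bounded. Suppose that there are $c>0$ and numbers $\Delta_t\ge\|x^t-x^{t-1}\|$ such that
\begin{equation}\label{eq:descent}
J(x^{t-1})-J(x^t)\ge c\Delta_t^2,\qquad \Delta_t\ge c\|\nabla J(x^{t-1})\| .
\end{equation}
Then $x^t$ converges to a critical point $x_*$. If $x_*$ is nondegenerate, there are $C>0$ and $q\in(0,1)$ with
\begin{equation}\label{eq:rate}
\|x^t-x_*\|+\|\nabla J(x^t)\|+|J(x^t)-J(x_*)|\le Cq^t,\qquad t\ge0 .
\end{equation}
Moreover, every nondegenerate second-order critical point is a local minimizer.
\end{proposition}

\begin{proof}
By \eqref{eq:descent}, $J(x^{t-1})-J(x^t)\ge c^2\|\nabla J(x^{t-1})\|\,\|x^t-x^{t-1}\|$, and $J(x^{t-1})=J(x^t)$ implies $x^{t-1}=x^t$. For analytic $J$, every bounded sequence with these two properties converges \cite[Theorem 3.2]{AMA}. The limit is critical since $\Delta_t\to0$.

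Let $x_*$ be any nondegenerate critical point. Near $x_*$ the function $J$ is constant on $\mathcal N$. For $x$ close to $x_*$, let $x'$ be the nearest point of $\mathcal N$, so that $x-x'$ is normal to $\mathcal N$. By continuity, $H(x')$ is uniformly injective on normal vectors. Taylor's formula gives
\[
\|\nabla J(x)\|\ge c_1\|x-x'\|,\qquad |J(x)-J(x_*)|\le C_1\|x-x'\|^2 .
\]
If $H(x_*)\succeq0$, then $H(x')$ is uniformly positive on normal vectors, and $J(x)\ge J(x_*)$.

Finally, put $e_t=J(x^t)-J(x_*)\ge0$. For large $t$ we get $e_{t-1}-e_t\ge c^3\|\nabla J(x^{t-1})\|^2\ge c_2e_{t-1}$ with $c_2>0$. Hence $e_t$ and $\Delta_t\le(e_{t-1}/c)^{1/2}$ decay geometrically, which gives \eqref{eq:rate}.
\end{proof}

\subsection{Least squares with generic data}

We call a subset of $\R^M$ \emph{negligible} if it is semialgebraic of dimension less than $M$. Such a set lies in the zero set of a nonzero polynomial. We use three basic facts, see \cite{BCR,vdD} and \cite[Theorem 3.4]{DIL}.
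\begin{itemize}
\item[(S1)] Given finitely many semialgebraic subsets of a semialgebraic set and finitely many semialgebraic maps on it, the set has a finite partition into semialgebraic analytic manifolds, called strata, with the following properties. Each stratum is contained in or disjoint from each of the subsets, and the maps are analytic on it.
\item[(S2)] A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
\item[(S3)] The critical values of a smooth semialgebraic map from a semialgebraic manifold to $\R^M$ form a negligible set.
\end{itemize}

Let $\phi:\C^n\to\R^M$ be real analytic and semialgebraic, let $R$ be a Hermitian matrix, and put
\begin{equation}\label{eq:Jb}
J_b(x)=\|\phi(x)-b\|^2+x^*Rx,\qquad b\in\R^M .
\end{equation}

\begin{proposition}\label{pro:generic}
For every finite family of semialgebraic analytic manifolds $\Sigma\subset\C^n$ there is a negligible set $\mathcal E_0\subset\R^M$ with the following property. Let $b\notin\mathcal E_0$ and let $x\in\Sigma$ be second-order critical for $J_b$. Then there is a smooth map $\chi$ from a neighbourhood of $b$ to $\Sigma$ such that $\chi(b)=x$ and $\chi(b')$ is second-order critical for $J_{b'}$. At every point $\chi(b')$, with $H$ the Hessian of $J_{b'}$, we have:
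\begin{itemize}
\item[(a)] $\ker H\subset\ker D\phi$;
\item[(b)] if $\dot x=D\chi[e]$ and $D\phi[\dot x]=0$, then $\dot x\in\ker H$;
\item[(c)] $D(\phi\circ\chi)$ and $D\phi$ have the same range, and $T_{\chi(b')}\Sigma+\ker D\phi=\C^n$.
\end{itemize}
\end{proposition}

\begin{proof}
For each $\Sigma$, the pairs $(x,b)\in\Sigma\times\R^M$ with $x$ second-order critical for $J_b$ form a semialgebraic set. Partition these sets by (S1), and let $\mathcal E_0$ be the union of the sets of critical values of $(x,b)\mapsto b$ on all strata. It is negligible by (S3). For $b\notin\mathcal E_0$ this projection is a submersion at $(x,b)$, and a local section gives $\chi$.

Differentiating $\nabla J_{b'}(\chi(b'))=0$ in a direction $e\in\R^M$ yields
\[
H\dot x=D\phi^\top e,\qquad \dot x=D\chi[e].
\]
Thus the range of $H$ contains that of $D\phi^\top$, which is (a). If $D\phi[\dot x]=0$, then $\langle H\dot x,\dot x\rangle=0$. Since $H\succeq0$, this gives $H\dot x=0$, which is (b), and hence $D\phi^\top e=0$. So $\ker D(\phi\circ\chi)\subset\ker D\phi^\top$, and the rank of $D(\phi\circ\chi)$ is at least that of $D\phi$. The ranges therefore agree. As $D\chi$ takes values in the tangent space of $\Sigma$, (c) follows.
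\end{proof}

\subsection{Laurent polynomials}\label{sec:laurent}

Let $\mathcal R=\C[X_1^{\pm1},X_2^{\pm1}]$. This ring has unique factorization, and its units are the nonzero multiples of monomials. Divisibility is understood in $\mathcal R$, and zeros are taken in $(\C\setminus\{0\})^2$. Every non-unit has infinitely many zeros. The convex hull of the support of a product is the Minkowski sum of the corresponding hulls of the factors. Consequently, for $r,\psi\in\mathcal R$ with $\psi\ne0$,
\begin{equation}\label{eq:newton}
\supp(r\psi)\subset\operatorname{conv}(\supp\psi)\quad\Longrightarrow\quad r\text{ is constant}.
\end{equation}

For $u=\sum u_nX^n$ put $\tilde u=\sum\bar u_nX^{-n}$, so that $u\tilde u=|u|^2$ for $|X_1|=|X_2|=1$. This involution extends to rational functions $r$, and we write $r^\pm=(r\pm\tilde r)/2$. Note that $(\im r)^\pm=\im r^\mp$.

Let $[\delta]=\{0,\dots,\delta-1\}$. We identify a vector $\psi\in\C^{[\delta]^2}$ with the polynomial $\sum\psi_nX^n$. The derivative of $\psi\mapsto\psi\tilde\psi$ at $\psi\neq0$ is
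\[
\A_\psi u=u\tilde\psi+\psi\tilde u=2\psi\tilde\psi\,(u/\psi)^+ .
\]
Let $f$ be a greatest common divisor of $\psi$ and $\tilde\psi$, chosen as a polynomial without monomial factors. Then $\tilde f$ is one as well. Hence $\tilde f=\zeta X^{-a}f$, where $a$ is the bidegree of $f$ and $|\zeta|=1$. After multiplying $f$ by a square root of $\zeta$, we obtain polynomials $f,g$ with
\begin{equation}\label{eq:fg}
\psi=fg,\qquad f=\gcd(\psi,\tilde\psi),\qquad\tilde f=X^{-a}f .
\end{equation}
The equation $\A_\psi u=0$ reads $u\,(\tilde\psi/f)=-g\tilde u$, and $g$ is coprime to $\tilde\psi/f$. Therefore
\begin{equation}\label{eq:gdiv}
\A_\psi u=0\quad\Longrightarrow\quad g\mid u .
\end{equation}

\begin{lemma}\label{lem:Z}
Let $\delta\ge2$. Let $Z$ be the set of $\psi\in\C^{[\delta]^2}$ without zero entries for which $\psi$ and $\tilde\psi$ have no common zero. Then the semialgebraic set $Z$ has real codimension at least two.
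\end{lemma}

\begin{proof}
The polynomials $\psi$ and $(X_1X_2)^{\delta-1}\tilde\psi$ define curves of bidegree $(\delta-1,\delta-1)$ in $\mathbb P^1\times\mathbb P^1$. They meet by B\'ezout's theorem. For $\psi\in Z$ they meet on one of the four lines $X_i\in\{0,\infty\}$, say on $X_1=0$. Then the resultant of the two binary forms with coefficients $(\psi_{0,j})_j$ and $(\bar\psi_{\delta-1,\delta-1-j})_j$ vanishes. These are $2\delta$ independent complex variables, and the resultant is a nonzero complex polynomial in them. Its zero set has real codimension two.
\end{proof}

\section{Polychromatic Ptychography}\label{sec:pp}

\subsection{Model and algorithm}

We use the discrete model of \cite{FM}. The objects $z_\ell$ are indexed by $[d]^2$ and the windows $w_\ell$ by $[\delta]^2$, where $\delta\le d$, and both are extended by zero. The case $\delta=d$ imposes no localization. Let $\X$ be the space of all $x=(z,w)$. Let $\M\subset\Z^2$ be a finite nonempty set of shifts $m$ for which $m+[\delta]^2$ meets $[d]^2$. An object pixel is \emph{illuminated} if it lies in $\M+[\delta]^2$. The exit waves and the intensities are
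\[
\psi_{\ell,m}(x)=(z_{\ell,n+m}w_{\ell,n})_{n\in[\delta]^2},\qquad
\I_{m,k}(x)=\sum_{\ell=1}^L\lambda_\ell^{-2}\,\big|(F_\ell\psi_{\ell,m}(x))_k\big|^2,
\]
where $(F_\ell)_{k,n}=\exp(-2\pi\im\lambda_1k\cdot n/(\lambda_\ell d))$ for $k,n\in[d]^2$. We abbreviate $j=(m,k)$ and $M=|\M|d^2$. For data $y\in[0,\infty)^M$ the loss is
\begin{align*}
\J(x)&=\sum_j\Big[\sqrt{\I_j(x)+\varepsilon}-\sqrt{y_j+\varepsilon}\Big]^2+x^*Rx,\\
x^*Rx&=\alpha_T\|z\|^2+\alpha_SS(z)+\beta_T\|w\|^2+\beta_SS(w),
\end{align*}
with $S(z)=\sum_{\ell<L}\kappa_\ell\|z_{\ell+1}-z_\ell\|^2$. Throughout, $\varepsilon,\alpha_T,\beta_T,\kappa_\ell>0$ and $\alpha_S,\beta_S\ge0$. Thus $\J=J_b$ in \eqref{eq:Jb}, with $\phi_j=\sqrt{\I_j+\varepsilon}$ and $b_j=\sqrt{y_j+\varepsilon}$. In particular, $\ker D\phi=\ker D\I$. The matrix $R=\diag(R_z,R_w)$ acts on each pixel separately, as a real positive definite tridiagonal $L\times L$ matrix. Put
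\begin{align*}
B(w)&=\max_{\ell}\ \lambda_\ell^{-2}\|F_\ell\|^2\max_{p\in[d]^2}\sum_{m\in\M}|w_{\ell,p-m}|^2+\|R_z\|,\\
B'(z)&=\max_{\ell}\ \lambda_\ell^{-2}\|F_\ell\|^2\max_{n\in[\delta]^2}\sum_{m\in\M}|z_{\ell,n+m}|^2+\|R_w\| .
\end{align*}
Let $P_z,P_w$ be the projections onto the two blocks. By \cite[Lemma 2.5, Corollaries 3.1 and 3.2]{FM},
\begin{equation}\label{eq:block}
P_zH(x)P_z\preceq B(w)\,\Id,\qquad P_wH(x)P_w\preceq B'(z)\,\Id .
\end{equation}

\medskip\noindent
\textbf{Alternating Amplitude Flow} \cite[Algorithm 2]{FM}. Fix $I_z,I_w\in\N$ and $\tau\in(0,1)$. The iterate $x^t$ is obtained from $x^{t-1}$ by $I_z$ object updates followed by $I_w$ window updates,
\begin{equation}\label{eq:alg}
z\leftarrow z-\frac{s}{B(w)}\nabla_z\J(z,w),\qquad w\leftarrow w-\frac{s}{B'(z)}\nabla_w\J(z,w).
\end{equation}
In each update, $s$ is the largest of the numbers $\tau^{-N},\dots,\tau^{-1},1$ for which $\J$ decreases by at least the step size times the squared norm of the partial gradient.

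\medskip
By \eqref{eq:block}, the value $s=1$ is always admissible. We allow $N$ to be a prescribed bounded sequence of integers $N_t\ge0$, and we say that the \emph{line search is finite} if $N_t=0$ for all large $t$. This includes the method without line search, $N=0$.

\subsection{Avoidance of saddle points}

No further assumption is needed in this subsection. The argument follows the scheme of \cite{Lee}, and the initial line search is treated as in \cite{MB}. Since our iteration is not smooth, we use the usual cone argument in place of the center-stable manifold theorem.

\begin{lemma}\label{lem:null}
For every fixed $s>0$, the preimage of a null set under either update in \eqref{eq:alg} is a null set.
\end{lemma}

\begin{proof}
We treat the object update; the other one is analogous. Write $\I_j=z^*Q_j^wz$ with $Q_j^w\succeq0$, and $B(w)=B_0(w)+\|R_z\|$. For fixed $w$ the update is a real analytic function of $z$. Its derivative at $z=0$, multiplied by $B(w)$, is
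\[
B_0(w)\,\Id+sY(w)+\|R_z\|\,\Id-sR_z,\qquad Y(w)=\sum_j\big(\sqrt{1+y_j/\varepsilon}-1\big)Q_j^w\succeq0 .
\]
Both $B_0$ and $Y$ are homogeneous of degree two, and $B_0(w)>0$ for almost every $w$. Along the ray $\{rw:r>0\}$ through such a point, the determinant is a polynomial in $r$ with leading coefficient $\det(B_0(w)\Id+sY(w))>0$. Hence, for almost every $w$, the Jacobian determinant of the update is a nonzero analytic function of $z$. For these $w$ the update is a local diffeomorphism outside a null set of $z$, so preimages of null sets are null. Fubini's theorem completes the proof.
\end{proof}

\begin{proposition}\label{pro:saddle}
For all $y$ and $x^0$, the iterates are bounded, satisfy \eqref{eq:descent} and converge to a critical point $x_*$. If the line search is finite, then for every $y$ and almost every $x^0$ the limit is second-order critical.
\end{proposition}

\begin{proof}
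The loss is coercive and no update increases it. So all intermediate points stay in a ball, and the step sizes stay in a compact subset of $(0,\infty)$. Let $\Delta_t$ be the sum of the lengths of the updates in iteration $t$. The choice of $s$ gives the first inequality in \eqref{eq:descent}. The first object update and the first window update show that $\nabla_z\J(x^{t-1})$ and $\nabla_w\J(z^t,w^{t-1})$ are $O(\Delta_t)$. As $\nabla\J$ is Lipschitz on the ball, the second inequality follows. Proposition \ref{pro:descent} gives convergence.

Let $\Phi$ be one iteration with $s=1$, and let $x_*=(z_*,w_*)$ be a strict saddle with Hessian $H$. The functions $1/B$ and $1/B'$ are locally Lipschitz, and they multiply a smooth function which vanishes at $x_*$. Therefore
\begin{equation}\label{eq:strict}
\Phi(x)-\Phi(x')=A(x-x')+o(\|x-x'\|)\qquad\text{as }x,x'\to x_*,
\end{equation}
where $A=(\Id-\nu P_wH)^{I_w}(\Id-\mu P_zH)^{I_z}$, $\mu=1/B(w_*)$ and $\nu=1/B'(z_*)$.

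Let $h(v)=\langle Hv,v\rangle$. By \eqref{eq:block},
\[
h(v-\mu P_zHv)\le h(v)-\mu\|P_zHv\|^2,
\]
and likewise for the window. So $h(v)-h(Av)$ is a positive semidefinite form with kernel $\ker H$. It is thus at least $\theta|h(v)|$ for some $\theta>0$. If $h(v)<0$, it follows that $h(A^tv)\le(1+\theta)^th(v)$. Hence $A$ has an eigenvalue of modulus greater than one.

Split $\X=E_1\oplus E_2$ into invariant subspaces, where $E_1\neq\{0\}$ belongs to the eigenvalues of modulus greater than one and $E_2$ to the others. Choose norms and numbers $a>a'>1$ with $\|Av_1\|\ge a\|v_1\|$ on $E_1$ and $\|Av_2\|\le a'\|v_2\|$ on $E_2$, and use their maximum on $\X$. By \eqref{eq:strict}, $\Phi-A$ has Lipschitz constant at most $(a-a')/2$ on a closed ball $U$ around $x_*$. Let $U_\infty$ be the closed set of points whose orbit stays in $U$.

Suppose that the difference of two points of $U_\infty$ satisfies $\|v_1\|\ge\|v_2\|$. Then so does the difference of their images, and $\|v_1\|$ grows at least by the factor $(a+a')/2>1$. Since $U$ is bounded, the two points coincide. So $U_\infty$ meets each translate of $E_1$ at most once and is a null set.

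The interiors of countably many balls $U$ cover all strict saddles. If the line search is finite, a sequence converging to a strict saddle reaches one of the sets $U_\infty$ after finitely many updates. There are only countably many finite sequences of multipliers $s$. The claim now follows from Lemma \ref{lem:null}.
\end{proof}

\subsection{Structure of the exit waves}

From now on we make the following assumptions on the set-up.
\begin{itemize}
\item[(A1)] \emph{Localization.} We have $\delta^2\ge2L$, $d\ge2L(\delta-1)+1$, and $m+[\delta]^2\subset[d]^2$ for all $m\in\M$.
\item[(A2)] \emph{Non-resonance.} For $\ell\ne\ell'$, the ratio $\lambda_\ell/\lambda_{\ell'}$ is not a quotient of two integers in $\{1,\dots,\delta-1\}$.
\item[(A3)] \emph{Connected scan.} The graph on $[\delta]^2$ which joins $n$ and $n'$ whenever $n+m=n'+m'$ for some $m,m'\in\M$ is connected.
\end{itemize}
The first two let us separate the wavelengths up to constants.

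\begin{lemma}\label{lem:sep}
Let $G_1,\dots,G_L\in\mathcal R$ be supported in $[\delta]^2-[\delta]^2$. If
\[
\sum_{\ell=1}^L\lambda_\ell^{-2}\,G_\ell\Big(\e^{-2\pi\im\frac{\lambda_1k_1}{\lambda_\ell d}},\e^{-2\pi\im\frac{\lambda_1k_2}{\lambda_\ell d}}\Big)=0\qquad\text{for all }k\in[d]^2,
\]
then every $G_\ell$ is constant. In particular, if $v\in\ker D\I(x)$, then $\A_\psi D\psi[v]$ is a real constant for every exit wave $\psi=\psi_{\ell,m}$.
\end{lemma}

\begin{proof}
The set $\Omega=\{i\lambda_1/\lambda_\ell: i\in\Z,\ |i|<\delta,\ \ell\le L\}$ has at most $d$ elements and diameter less than $d$. By Vandermonde's theorem, the vectors $(\e^{-2\pi\im\omega k/d})_{k\in[d]}$, $\omega\in\Omega$, are linearly independent, and so are their tensor products. By (A2), the frequencies $n\lambda_1/\lambda_\ell\in\Omega^2$ with $n\ne0$ are distinct for distinct pairs $(\ell,n)$. Hence all non-constant coefficients vanish. For the last statement, note that $\I_{m,k}$ is the above sum with $G_\ell=\psi_{\ell,m}\tilde\psi_{\ell,m}$.
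\end{proof}

We now choose the manifolds for Proposition \ref{pro:generic}. Let
\[
\X_0=\{x\in\X:\ \psi_{\ell,m}(x)\ne0\text{ for all }\ell,m\}.
\]
Individual entries of the exit waves may vanish on $\X_0$. For $x\in\X_0$ and each exit wave $\psi$, choose a factorization \eqref{eq:fg}. Choose also a factorization $\psi=\pi_0\pi_1\cdots\pi_r$ into polynomials, where $\pi_0$ is a unit and the other factors are irreducible in $\mathcal R$, with repetitions allowed. All degrees are bounded, so the admissible choices form a semialgebraic set. By (S2) we may assume that the factors depend semialgebraically on $x$.

Write $n^\dagger=(\delta-1,\delta-1)-n$. Since $\delta^2\ge2L$, we can fix $n_1,\dots,n_L\in[\delta]^2$ for which the sets $\{n_i,n_i^\dagger\}$ are disjoint. Put
\[
W(x)=\big(|w_{\ell,n_i}|^2\big)_{\ell,i}\in\R^{L\times L}.
\]
By (S1), we partition $\X_0$ into finitely many strata $\Sigma$ such that on each of them
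\begin{itemize}
\item all chosen factors are analytic in $x$, and their number and supports are constant;
\item the supports of the exit waves and the rank of $D\I$ are constant;
\item each of the statements $\psi_{\ell,m}\in Z$ and $\det W=0$ holds everywhere or nowhere.
\end{itemize}
We call $x\in\Sigma$ \emph{transversal} if $T_x\Sigma+\ker D\I(x)=\X$. By Proposition \ref{pro:generic}(c), for generic data all second-order critical points in $\X_0$ are transversal.

Consider an exit wave $\psi$ and $\dot\psi=D\psi[\dot x]$ with $\dot x\in T_x\Sigma$. Then $\supp\dot\psi\subset\supp\psi$, the same holds for all factors, and
\begin{equation}\label{eq:logder}
\frac{\dot\psi}{\psi}=\sum_i\frac{\dot\pi_i}{\pi_i}=\frac{\dot f}{f}+\frac{\dot g}{g},\qquad\Big(\frac{\dot f}{f}\Big)^-=0 .
\end{equation}
The last identity comes from the normalization in \eqref{eq:fg}. If $\psi$ is square-free, then $f$ and $g$ are coprime. In this case $g\mid\dot\psi$ implies $g\mid\dot g$, and $\dot g/g$ is constant by \eqref{eq:newton}. Thus
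\begin{equation}\label{eq:obs}
\psi\text{ square-free and }g\mid\dot\psi\quad\Longrightarrow\quad(\dot\psi/\psi)^-\text{ is constant}.
\end{equation}

\begin{lemma}\label{lem:waves}
Let $x$ be transversal.
\begin{itemize}
\item[(a)] All window entries and all illuminated object entries of $x$ are nonzero.
\item[(b)] Every exit wave $\psi$ is square-free and has a common zero with $\tilde\psi$.
\item[(c)] For every exit wave, one of the factors $f,g$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\psi=\psi_{\ell,m}$. The image $E=D\psi(\X)$ is the complex space of all vectors supported in
\[
\mathcal S'=\{n\in[\delta]^2:z_{\ell,n+m}\ne0\text{ or }w_{\ell,n}\ne0\}\ \supset\ \mathcal S:=\supp\psi .
\]
Consider its real subspaces
\[
T=D\psi(T_x\Sigma),\quad K=\{u\in E:\A_\psi u=0\},\quad K'=\{u\in E:\A_\psi u\in\R\}.
\]
Transversality and Lemma \ref{lem:sep} give $E=T+K'$. We first show that $\mathcal S'=\mathcal S$.

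\emph{Case 1: $\psi$ and $\tilde\psi$ have a common zero.} Every $\A_\psi u$ vanishes there, so $K'=K$. Take $n\in\mathcal S$ and $\zeta\in\{1,\im\}$, and write $\zeta X^n=\dot\psi+u$ with $\dot\psi\in T$ and $u\in K$. Then $(\zeta X^n/\psi)^+=(\dot\psi/\psi)^+$, which has a square-free denominator by \eqref{eq:logder}. So both $(X^n/\psi)^+$ and $(X^n/\psi)^-$ have square-free denominators, and so does their sum $X^n/\psi$. Hence $\psi$ is square-free.

Now let $u\in K$ and write $\im u=\dot\psi+u'$ with $\dot\psi\in T$ and $u'\in K$. By \eqref{eq:gdiv}, $g$ divides $\dot\psi$. Since $(\im u/\psi)^-=0$, implication \eqref{eq:obs} shows that $(u'/\psi)^-$ is constant. Also $(u'/\psi)^+=0$, so $u'$ is a constant multiple of $\psi$. It follows that $u$ is supported in $\mathcal S$. Thus all of $E=T+K$ is supported in $\mathcal S$, that is, $\mathcal S'=\mathcal S$.

\emph{Case 2: there is no common zero.} Then $f$ is constant. For $u\in K$, \eqref{eq:gdiv} gives $\im u=r\psi$ with $r\in\mathcal R$ and $r^-=0$. Since $\im u\in T+K'$, the Laurent polynomial $\A_\psi(\im u)=2r\psi\tilde\psi$ is supported in $\mathcal S-\mathcal S$. This set lies in the convex hull of $\supp(\psi\tilde\psi)$, so $r$ is constant by \eqref{eq:newton}. Hence $K=\im\R\psi$. As $K$ has codimension at most one in $K'$,
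\begin{equation}\label{eq:codim}
T+\im\R\psi\ \text{ has real codimension at most one in }E .
\end{equation}
This subspace is supported in $\mathcal S$, so again $\mathcal S'=\mathcal S$.

We have shown for all $\ell,m,n$ that $z_{\ell,n+m}\ne0$ if and only if $w_{\ell,n}\ne0$. So the support of $w_\ell$ is a nonempty union of components of the graph in (A3). This proves (a), and $E=\C^{[\delta]^2}$.

In Case 2 we now have $\psi\in Z$, and this holds on all of $\Sigma$. The map $(x',\vartheta)\mapsto\e^{\im\vartheta}\psi(x')$ then takes $\Sigma\times\R$ into $Z$. By Lemma \ref{lem:Z}, the range $T+\im\R\psi$ of its derivative at $(x,0)$ has codimension at least two. This contradicts \eqref{eq:codim}. Hence only Case 1 occurs, which proves (b).

For (c), let $a$ and $a'$ be the bidegrees of $f$ and $g$, so that $a+a'=(\delta-1,\delta-1)$. Neither polynomial has a monomial factor. By \eqref{eq:gdiv} and \eqref{eq:logder}, every element of $E=T+K$ has the form $f_1g+fg_1$ with polynomials $f_1,g_1$ of bidegrees at most $a$ and $a'$. The pair $(f_1,g_1)=(f,-g)$ gives zero. Counting complex dimensions, we get
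\[
\delta^2\le(a_1+1)(a_2+1)+(a_1'+1)(a_2'+1)-1=\delta^2-a_1a_2'-a_2a_1' .
\]
So $a_1a_2'=a_2a_1'=0$. Since $a_i+a_i'\ge1$ for $i=1,2$, this forces $a=0$ or $a'=0$.
\end{proof}

We call an exit wave \emph{symmetric} if $g$ is constant. It then satisfies $\bar\psi_n=\zeta\psi_{n^\dagger}$ for all $n$, with a constant $\zeta$. For such waves the kernel of $\A_\psi$ is large, and they need a separate argument below.

\subsection{Kernel of the Hessian}

Let $\Xi$ be a diagonal matrix on $\X$ with entries $\xi_{\ell,p}$ on the object and $\eta_{\ell,n}$ on the window, where $\xi_{\ell,p}=0$ for pixels which are not illuminated. Suppose that
\begin{equation}\label{eq:toric}
\xi_{\ell,n+m}+\eta_{\ell,n}=\im\vartheta_{\ell,m}\qquad\text{for all }\ell,m,n,
\end{equation}
with real numbers $\vartheta_{\ell,m}$. Then, for real $s$, the matrix $\e^{s\Xi}$ multiplies each exit wave by a phase factor and leaves $\I$ invariant. Let $\g$ be the real vector space of those $\Xi$ which, in addition, are purely imaginary and commute with $R$. For $\Xi\in\g$ we have $J_b\circ\e^{\Xi}=J_b$ for all $b$. Our aim is to prove $\ker H=\g x$.

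At a transversal point $x$ put
\[
V=\{v\in\X:\ D\psi[v]\in\im\R\psi\text{ for every exit wave }\psi\}.
\]
By Lemma \ref{lem:waves}(a), each $v\in V$ agrees with $\Xi x$ on the window and on the illuminated pixels, for a unique $\Xi$ satisfying \eqref{eq:toric}. Taking real parts in \eqref{eq:toric} and using (A3), we find $\gamma\in\R^L$ such that on these pixels
\begin{equation}\label{eq:gamma}
\re\eta_{\ell,n}=\gamma_\ell,\qquad\re\xi_{\ell,p}=-\gamma_\ell .
\end{equation}

\begin{lemma}\label{lem:V}
Let $x\in\Sigma$ be transversal.
\begin{itemize}
\item[(a)] If $v\in\ker D\I$, then $\A_\psi D\psi[v]=0$ for every exit wave $\psi$, and $D\psi[v]\in\im\R\psi$ if $\psi$ is not symmetric.
\item[(b)] $T_x\Sigma\cap\ker D\I\subset V$.
\item[(c)] The matrix $W(x)$ is invertible.
\item[(d)] If $x$ is a critical point of some $J_b$, then $V\cap\ker H\subset\g x$.
\end{itemize}
\end{lemma}

\begin{proof}
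(a) By Lemma \ref{lem:sep}, $\A_\psi D\psi[v]$ is constant, and by Lemma \ref{lem:waves}(b) it has a zero. If $\psi$ is not symmetric, then $f$ is constant, so $\psi\mid D\psi[v]$ by \eqref{eq:gdiv}. The quotient $r$ is constant by \eqref{eq:newton}, and it is imaginary because $r^+=0$.

(b) For $v$ in this intersection, $(D\psi[v]/\psi)^+=0$ by (a), and $(D\psi[v]/\psi)^-$ is constant by \eqref{eq:gdiv} and \eqref{eq:obs}.

(c) Take real numbers $c_{\ell,n}=c_{\ell,n^\dagger}$. Let $v$ have object part zero and window part $(c_{\ell,n}w_{\ell,n})$. As the numbers vary, $DW[v]$ runs through all of $\R^{L\times L}$. Write $v=\dot x+v'$ with $\dot x\in T_x\Sigma$ and $v'\in\ker D\I$.

If $\psi$ is symmetric, then $D\psi[v]=(c_{\ell,n}\psi_n)_n$ has the same symmetry, so $(D\psi[v]/\psi)^-=0$. As $g$ is constant, $(D\psi[\dot x]/\psi)^-$ is constant by \eqref{eq:obs}. Hence so is $(D\psi[v']/\psi)^-$. Together with (a), this shows $v'\in V$. By \eqref{eq:gamma},
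\[
DW[v]=DW[\dot x]+2\diag(\gamma)W(x)\qquad\text{for some }\gamma\in\R^L .
\]
Thus the map $(x',\gamma)\mapsto\diag(\e^{2\gamma_\ell})W(x')$ on $\Sigma\times\R^L$ is a submersion at $(x,0)$, and its image contains an invertible matrix. So $\det W$ does not vanish identically on $\Sigma$, and hence it vanishes nowhere on $\Sigma$.

(d) Let $v\in V\cap\ker H$. Pixels which are not illuminated enter $J_b$ only through a separate positive definite form, so $x$ and $v$ vanish there. Thus $v=\Xi x$ with \eqref{eq:toric}. The invariance of $\I$ gives
\[
DJ_b(x')[\Xi x']=x'^*(\Xi^*R+R\,\Xi)x'\qquad\text{for all }x'\in\X .
\]
We differentiate at $x'=x$. Since $\nabla J_b(x)=0$ and $H\Xi x=0$, we obtain $(\Xi^*R+R\,\Xi)x=0$.

Fix a window pixel $n$, omit it from the notation, and let $(R_{\ell,\ell'})$ be the corresponding tridiagonal block. Row $\ell$ of the last equation, multiplied by $\bar w_\ell$, reads
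\begin{equation}\label{eq:tri}
2\gamma_\ell R_{\ell,\ell}|w_\ell|^2+\omega_\ell+\bar\omega_{\ell-1}=0,\qquad
\omega_\ell=(\bar\eta_\ell+\eta_{\ell+1})R_{\ell,\ell+1}\bar w_\ell w_{\ell+1},
\end{equation}
where $\omega_0=\omega_L=0$. In the alternating sum of the real parts all $\omega_\ell$ cancel. Therefore
\[
\sum_{\ell=1}^L(-1)^\ell\gamma_\ell R_{\ell,\ell}\,|w_{\ell,n}|^2=0\qquad\text{for every }n .
\]
The numbers $R_{\ell,\ell}>0$ do not depend on $n$, so (c) yields $\gamma=0$. Thus $\Xi$ is purely imaginary. Now \eqref{eq:tri} gives $\omega_\ell=0$ by induction, that is, $(\eta_{\ell+1}-\eta_\ell)R_{\ell,\ell+1}=0$. The same induction applies to each illuminated object pixel. Hence $\Xi$ commutes with $R$ and belongs to $\g$.
\end{proof}

It remains to show that $\ker H\subset V$, which is in doubt only for symmetric exit waves. For this we vary the data in such a way that $x$ remains critical. The argument resembles the use of equilibrium stresses and their shared kernel in rigidity theory \cite{GHT}.

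\begin{proposition}\label{pro:MB}
Assume (A1)--(A3). There is a negligible set $\mathcal E\subset[0,\infty)^M$ such that for $y\notin\mathcal E$ every second-order critical point $x\in\X_0\cup\{0\}$ of $\J$ satisfies $\ker H=\g x$ and is nondegenerate.
\end{proposition}

\begin{proof}
At $x=0$ we have $H=R\succ0$, so let $x\in\X_0$. Apply Proposition \ref{pro:generic} to the strata of $\X_0$, and let $\mathcal E$ be the set of $y$ with $b\in\mathcal E_0$. Let $y\notin\mathcal E$, let $\Sigma$ be the stratum of $x$, and let $\chi$ be the corresponding map. All points $\chi(b')$ are transversal.

\emph{Step 1: variation of the data.} Let $\varrho$ be the rank of $D\phi$ at the points of $\Sigma$. By Proposition \ref{pro:generic}(c), $\phi\circ\chi$ has constant rank $\varrho$. Near $b$, its level set through $b$ is therefore a connected manifold $\mathcal F$ of dimension $M-\varrho$.

Take a smooth curve $b(s)$ in $\mathcal F$ with $b(0)=b$, and put $x(s)=\chi(b(s))$. The velocity $\dot x(s)$ is tangent to $\Sigma$ and lies in $\ker D\phi$. By Proposition \ref{pro:generic}(b) it lies in the kernel of the Hessian. Lemma \ref{lem:V}(b),(d) gives $\dot x(s)=\Xi(s)x(s)$ with $\Xi(s)\in\g$. The entries of $\Xi(s)$ are zero or quotients of entries of $\dot x(s)$ and $x(s)$, so they are continuous. Hence $x(s)=\exp(\int_0^s\Xi)\,x$. By invariance, the point $x$ itself is second-order critical for $J_{b'}$ for all $b'\in\mathcal F$.

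Since $\nabla J_{b'}(x)=-D\phi(x)^\top(b'-b)$, the manifold $\mathcal F$ lies in the affine space $b+\ker D\phi(x)^\top$. The dimensions agree, so $\mathcal F$ is open in this space. Consequently, for every $e\in\ker D\phi(x)^\top$,
\begin{equation}\label{eq:pencil}
D^2J_b(x)-2s\sum_je_jD^2\phi_j(x)\succeq0\qquad\text{for all small }|s| .
\end{equation}

\emph{Step 2: a second order condition.} Let $v\in\ker H$. We evaluate \eqref{eq:pencil} at $v$ for both signs of $s$ and see that the value is zero. So $v$ lies in the kernel of each of these semidefinite forms, and $\sum_je_jD^2\phi_j[v,v']=0$ for all $v'\in\X$. As $e$ was arbitrary, $D^2\phi[v,v']$ lies in the range of $D\phi$.

By Proposition \ref{pro:generic}(a), $D\I[v]=0$. Hence $D^2\phi_j[v,v']=D^2\I_j[v,v']/(2\phi_j)$, while $D\phi_j=D\I_j/(2\phi_j)$. Thus for every $v'$ there is $v''$ with
\begin{equation}\label{eq:second}
D^2\I[v,v']=D\I[v''] .
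\end{equation}

\emph{Step 3: symmetric exit waves.} Let $\psi$ be symmetric, $u=D\psi[v]$ and $u'=D\psi[v']$. By \eqref{eq:second} and Lemma \ref{lem:sep},
\[
u\tilde u'+u'\tilde u+\A_\psi\big(D^2\psi[v,v']-D\psi[v'']\big)
\]
is constant. On the zero set $\mathcal C$ of $\psi$ we also have $\tilde\psi=0$, so $u\tilde u'+u'\tilde u$ is constant on $\mathcal C$. By Lemma \ref{lem:waves}(a), $u'$ can be any element of $\C^{[\delta]^2}$. The choices $u'=X^n$ and $u'=\im X^n$ show that $uX^{-n}$ is constant on $\mathcal C$ for every $n\in[\delta]^2$. In particular, $u$, $u/X_1$ and $u/X_2$ are constant on $\mathcal C$.

If the value of $u$ were not zero, $\mathcal C$ would be a single point, but it is infinite. So $u$ vanishes on $\mathcal C$. Since $\psi$ is square-free, the Nullstellensatz gives $\psi\mid u$. By \eqref{eq:newton} and Lemma \ref{lem:V}(a), $u\in\im\R\psi$.

For the other exit waves the same conclusion is part of Lemma \ref{lem:V}(a). Hence $v\in V$, and $v\in\g x$ by Lemma \ref{lem:V}(d). Conversely, the points $\e^{\Xi}x$ with small $\Xi\in\g$ form a manifold of critical points with tangent space $\g x$. So $\g x\subset\ker H$, and $x$ is nondegenerate.
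\end{proof}

\subsection{Linear convergence}

Before stating the main result, we give a condition which excludes vanishing exit waves. Put $\Lambda=\sum_\ell\lambda_\ell^{-2}$ and $\Gamma=\sum_\ell\lambda_\ell^{-2}\|F_\ell\|^2$. We call the data \emph{bright} if
\begin{equation}\label{eq:bright}
\sum_{k\in[d]^2}\sqrt{y_{m,k}}>\frac{\delta^2}{\Lambda}\Big[\Gamma\varepsilon^{1/2}+(L^2\Lambda\Gamma\alpha_T\beta_T)^{1/3}\varepsilon^{1/6}\Big]\qquad\text{for all }m\in\M .
\end{equation}
If no diffraction pattern is identically zero, this holds for all sufficiently small $\varepsilon$.

\begin{lemma}\label{lem:bright}
Let $\mathcal Y$ be a compact set of bright data. There is $\sigma\ge0$ such that for $\alpha_S,\beta_S\ge\sigma$ and $y\in\mathcal Y$ all second-order critical points of $\J$ lie in $\X_0\cup\{0\}$. For $L=1$ one can take $\sigma=0$.
\end{lemma}

\begin{proof}
Let $x$ be second-order critical for the restriction of $\J$ to the line $\R x$. At $s=1$, the function $s\mapsto\J(\sqrt s\,x)$ has zero first and non-negative second derivative. This means
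\[
x^*Rx=2\sum_j\I_j\Big(\frac{b_j}{\phi_j}-1\Big),\qquad\sum_j\I_j\frac{b_j\varepsilon}{\phi_j^3}\le\sum_j\I_j .
\]
Since $\I_j\le\phi_j^2$, we have $\I_j(b_j/\phi_j-1)\le b_j^2/4$. Moreover, $b_j/\phi_j=(1+\I_j/\varepsilon)\,b_j\varepsilon/\phi_j^3$. Hence
\begin{equation}\label{eq:radial}
x^*Rx\le\tfrac12\|b\|^2,\qquad x^*Rx\le\frac2\varepsilon\,\max_j\I_j\,\sum_j\I_j .
\end{equation}

Let $\X_1\subset\X$ be the subspace on which $z_\ell$ and $w_\ell$ do not depend on $\ell$. We claim that for bright data every second-order critical point $x\ne0$ of $\J|_{\X_1}$ lies in $\X_0$. Put $\rho=\|z_1\|\|w_1\|$. Criticality along $(sz,w/s)$ gives
\[
\alpha_T\|z_1\|^2=\beta_T\|w_1\|^2=\sqrt{\alpha_T\beta_T}\,\rho>0,\qquad x^*Rx=2L\sqrt{\alpha_T\beta_T}\,\rho .
\]
We also have $\I_j\le\Lambda\rho^2$ and $\sum_j\I_j\le\Gamma\rho^2$. By \eqref{eq:radial}, $\rho^3\ge L\sqrt{\alpha_T\beta_T}\,\varepsilon/(\Lambda\Gamma)$, and therefore
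\begin{equation}\label{eq:wlower}
\frac{L\alpha_T}{\|w_1\|^2}=\frac{L\sqrt{\alpha_T\beta_T}}{\rho}\le\Big(\frac{L^2\Lambda\Gamma\alpha_T\beta_T}{\varepsilon}\Big)^{1/3}.
\end{equation}
Suppose that the exit waves at some position $m$ vanish. Choose $n$ with $|w_{1,n}|\ge\|w_1\|/\delta$. Let $v\in\X_1$ be one at the object pixel $n+m$ and zero elsewhere. All functions $s\mapsto\phi_j(x+sv)$ are convex, and $\I_{m,k}(x+sv)=s^2\Lambda|w_{1,n}|^2$ for all $k$. Up to a constant, $\J=\sum_j(\I_j-2b_j\phi_j)+x^*Rx$. It follows that
\[
0\le\langle Hv,v\rangle\le\Gamma\|w_1\|^2+L\alpha_T-\frac{\Lambda\|w_1\|^2}{\delta^2\sqrt\varepsilon}\sum_kb_{m,k}.
\]
The right-hand side is negative by \eqref{eq:bright} and \eqref{eq:wlower}. This proves the claim, and with it the case $L=1$.

Let $L\ge2$ and suppose that no $\sigma$ exists. Then there are weights $\alpha_S,\beta_S\to\infty$, data $y^{(i)}\in\mathcal Y$ and corresponding second-order critical points $x^{(i)}\notin\X_0\cup\{0\}$. By the first inequality in \eqref{eq:radial}, these points are bounded and $S(z^{(i)}),S(w^{(i)})\to0$. By the second they stay away from zero, since its right-hand side is $O(\|x\|^8)$. Along a subsequence, $y^{(i)}\to y\in\mathcal Y$ and $x^{(i)}\to x\in\X_1\setminus\{0\}$. As $\X_0$ is open, $x\notin\X_0$.

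The smoothness penalties are invariant under translation by $\X_1$. So the first and second derivatives of $\J$ in directions from $\X_1$ do not involve $\alpha_S,\beta_S$. Passing to the limit, we find that $x$ is second-order critical for $\J|_{\X_1}$ with data $y$. This contradicts the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\varepsilon,\alpha_T,\beta_T>0$ and $\alpha_S,\beta_S\ge0$, and let $(x^t)_{t\ge0}$ be generated by the alternating Amplitude Flow \eqref{eq:alg}.
\begin{itemize}
\item[(i)] For all data and all starting points, $x^t$ converges to a critical point $x_*$ of $\J$. If the line search is finite, then $H(x_*)\succeq0$ for almost every $x^0$.
\end{itemize}
Under (A1)--(A3) there is a set $\mathcal E$ of data, contained in the zero set of a nonzero polynomial, such that the following holds.
\begin{itemize}
\item[(ii)] Let $y\notin\mathcal E$. If $H(x_*)\succeq0$ and no exit wave of $x_*$ is identically zero, then $x_*$ is a local minimizer of $\J$, and there are $C>0$ and $q\in(0,1)$ with
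\begin{equation}\label{eq:main}
\|x^t-x_*\|+\|\nabla\J(x^t)\|+\J(x^t)-\J(x_*)\le Cq^t\qquad\text{for all }t\ge0 .
\end{equation}
\item[(iii)] Let $\mathcal Y$ be a compact set of data satisfying \eqref{eq:bright}. If $L\ge2$, let $\alpha_S,\beta_S\ge\sigma$, with $\sigma$ from Lemma \ref{lem:bright}. Let the line search be finite. Then for every $y\in\mathcal Y\setminus\mathcal E$ and almost every $x^0$, the limit is a local minimizer and \eqref{eq:main} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{pro:saddle}, which also provides \eqref{eq:descent}. Take $\mathcal E$ from Proposition \ref{pro:MB}. In (ii) the limit is a second-order critical point in $\X_0$. In (iii) it is a second-order critical point in $\X_0\cup\{0\}$ for almost every $x^0$, by (i) and Lemma \ref{lem:bright}. In both cases it is nondegenerate by Proposition \ref{pro:MB}, and Proposition \ref{pro:descent} gives the assertion.
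\end{proof}

The set $\mathcal E$ depends on the set-up and on the parameters of the loss, but not on $x^0$, $I_z$, $I_w$ or the line search. For $L=1$, part (iii) applies to every bright $y\notin\mathcal E$. The origin is always a local minimizer of $\J$, but it cannot be the limit if $\J(x^0)<\J(0)$.

\section{Examples}\label{sec:ex}

\subsection{Admissible set-ups}

For $L=1$, assumption (A2) is void, and the bound in (A1) is the usual oversampling condition $d\ge2\delta-1$. For $L=3$ and $\delta=40$ one may take $d\ge235$ and $\lambda=(1,51/41,61/41)$. The experiments in \cite{FM} use $d=100$, $\delta=40$ and $\lambda=(1,1.25,1.5)$. They do not satisfy (A1) and (A2), so only part (i) of Theorem \ref{thm:main} applies to that set-up.

Assumption (A3) is needed for unique recovery of a window without zero entries. If it fails, the window can be multiplied by a constant on one component, and the object divided by it on the corresponding pixels, without changing the data. It holds for simple perturbed raster scans, cf.\ \cite{FC}. Indeed, let $\M=\M_1\times\M_1$, where $\M_1-\M_1$ contains two positive integers $s$ and $s+1$ with $2s\le\delta$. In each coordinate, steps of length $s$ connect every index to $[s]$. For $0\le i\le s-2$, the path $i,\ i+s+1,\ i+1$ stays in $[\delta]$. So the graph is connected.

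\subsection{Noisy data}

If the data have a density, then $y\notin\mathcal E$ almost surely. Photon counts are discrete, but they also rarely lie in $\mathcal E$. Let $N_py_j$ be independent Poisson variables with means $N_p\bar y_j$, where all $\bar y_j>0$ are fixed and $N_p$ is the dose. Every atom of $y_j$ has mass $O(N_p^{-1/2})$. By the usual Schwartz--Zippel induction over the coordinates, a nonzero polynomial vanishes at $y$ with probability at most its degree times the largest such mass. Hence $y\notin\mathcal E$ with probability $1-O(N_p^{-1/2})$.

\section{Conclusion and Discussion}\label{sec:con}

Theorem \ref{thm:main} upgrades the sublinear approach to criticality in \cite[Theorem 3.4]{FM} to linear convergence of the iterates to a local minimizer, under assumptions on the set-up and for generic data and starting points. The passage from nondegeneracy to a linear rate is classical, and the avoidance of saddles adapts a known scheme. The new ingredient is Proposition \ref{pro:MB}, which obtains nondegeneracy from genericity of the measurements alone.

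The constants $C$, $q$ and $\sigma$ are not explicit, so the bound of \cite{FM} remains the relevant one for the first iterations. We also do not claim that the limit is a global minimizer or close to the true object.

Three cases are left open. The first is that of resonant wavelengths or of a wider window, where Lemma \ref{lem:sep} is not available. The second is a line search which is never switched off. Part (ii) still applies, but we have not excluded strict saddles. The third is the rate at limits with a vanishing exit wave, which we have not ruled out for several wavelengths and small smoothness weights.

\end{document}
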